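# Bounded Runs of Stochastic Multilevel LinBreg on Tame Losses Converge for Every Step Size Exponent above 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the iterates of fully stochastic Multilevel LinBreg with the $\ell_1$ regularizer converge almost surely whenever they stay bounded and the step sizes are $O(k^{-\alpha})$ with $\alpha>1/2$. The loss is locally Lipschitz and subanalytic, which covers ReLU networks trained by backpropagation. The gradient noise is either unbiased and locally bounded, or comes from passing through the mini-batches in epochs. Any rule for freezing zero weights is allowed, and the statement fails for $\alpha=1/2$. Stochastic gradient descent is a special case. For it, the earlier general results known to us require $\alpha>2/3$ for smooth losses and steps of order $1/k$ for non-smooth ones. The proof shows that a small perturbation of a subanalytic gradient flow can neither travel quickly near a level set nor raise the loss by much more than its own size.

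## 1 Introduction

Dynamic sparse training learns the weights of a network together with its connections (Evci et al., 2020). Linearized Bregman iterations do this by accumulating gradients in a dual variable and keeping a weight at zero until its dual variable passes a threshold (Bungert et al., 2022). Lunk, Scott and Bungert (2026) made this method cheaper. Their Multilevel LinBreg algorithm freezes the zero weights in most steps and only occasionally computes a dense gradient.

Does such a procedure settle on one network? The analysis of Lunk et al. concerns the loss values. It assumes a differentiable loss, exact dense gradients, and a global Bregman version of the Polyak–Łojasiewicz inequality. For the regularizer $\lambda\|\cdot\|_1$, this inequality already fails if zero is not a minimizer and $\|\nabla\mathcal L(0)\|_\infty\le\lambda$. They leave two problems open: a fully stochastic analysis, and one under a local condition of Kurdyka–Łojasiewicz (KŁ) type.

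We address both problems for subanalytic losses, the standard source of the KŁ inequality, and we also drop differentiability. The difficulty is present even without sparsity. Critical points of networks form continua, and noise can make the iterates drift along them. KŁ arguments control this drift by the sum of $\tau_k|\nabla\mathcal L|$, where $\tau_k$ is the step size. Noise typically keeps the gradient at size $\sqrt{\tau_k}$, so these arguments need $\sum\tau_k^{3/2}<\infty$. At a ReLU kink, the gradient does not become small at all. We instead bound the displacement in terms of the *loss values*, and show that noise of strength $\tau_k$ raises the loss by little more than $\tau_k$.

Section 3 rewrites the algorithm as a subgradient method. Section 4 contains the convergence analysis, and Section 5 shows its limits. The geometric estimates are proved in Appendix A.

The contributions are as follows.

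- We prove that bounded runs converge almost surely for step sizes $O(k^{-\alpha})$, $\alpha>1/2$, with rates (Theorem 4.6). This holds for locally Lipschitz subanalytic losses, the $\ell_1$ regularizer, arbitrary freezing of zero weights, and unbiased locally bounded noise or epoch-wise sampling.
- We prove two finite-time estimates for perturbed subanalytic gradient flows. Up to sub-polynomial factors, their exponents depend on neither the function nor the dimension (Lemmas 4.2 and 4.3).
- For unbiased noise and non-summable steps, we show that the limit is critical on its support, and give conditions under which it is critical for the dense problem (Corollary 4.7).
- We show that the exponent $1/2$ is sharp for unbiased noise, and that freezing can produce non-critical limits at ReLU kinks (Section 5).

## 2 Related Work

**Bregman iterations / Mirror descent.** Benning et al. (2021) prove convergence of linearized Bregman iterations under a KŁ assumption, for smooth losses and exact gradients. Bungert et al. (2022) prove convergence of the stochastic iterates for strongly convex losses. Fatkhullin and He (2024) and Ding and Toh (2024) study non-convex stochastic mirror descent with differentiable mirror maps, which excludes the elastic net.

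**Convergence of stochastic gradient iterates.** For non-smooth tame losses, Davis et al. (2020) and Bolte and Pauwels (2021) show that the loss values converge and that accumulation points are critical. Without tameness, subgradient sequences can fail to converge (Ríos-Zertuche, 2022).

For smooth losses with a Łojasiewicz inequality and steps $k^{-\alpha}$, bounded stochastic gradient iterates converge if $\alpha>3/4$ (Tadić, 2015), and in fact if $\alpha>2/3$ (Dereich and Kassing, 2021). For smooth KŁ losses and reshuffling, $\alpha>1/2$ suffices (Li et al., 2023). These results also cover functions that are not subanalytic.

The closest work is by Lai and Song (2025, 2026). They prove convergence of deterministic and stochastic subgradient sequences on non-smooth tame functions for steps of order $1/k$. Chzhen and Schechtman (2026) obtain rates that depend on a stratification. We borrow from this line of work the idea of projecting the iterates onto strata. The works under this heading are cited from memory.

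**Lipschitz geometry.** Extending tangent vectors to Lipschitz vector fields is the subject of Lipschitz stratification (Mostowski, 1985; Parusiński, 1994; Halupczok and Yin, 2018). We need a version that also controls the derivative of the loss along the field, uniformly under separate rescalings of weights and loss values. We derive it from the subanalytic preparation theorem and the finiteness principle of Fefferman and Shvartsman (2018). Our bisection estimates follow Young (1936).

## 3 Method

We minimize $\mathcal L=\frac1n\sum_{j=1}^n\mathcal L_j$ over $\mathbb R^d$, where $\mathcal L_j$ is the loss on the $j$-th mini-batch. The Euclidean norm is denoted by $|\cdot|$.

### 3.1 Linearized Bregman iterations with freezing

Let $\lambda\ge0$. The mirror map $\frac12|\theta|^2+\lambda\|\theta\|_1$ leads to the iteration
$$
\theta^{(k)}=\operatorname{sign}(v^{(k)})\max(|v^{(k)}|-\lambda,0),\qquad v^{(k+1)}=v^{(k)}-\tau_kR^{(k)}G^{(k)}, \tag{1}
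$$
where the first formula acts componentwise. Any other elastic net parameter can be absorbed into $\lambda$ and $\tau_k$. The step sizes $\tau_k>0$ are deterministic, and $G^{(k)}$ is a gradient estimate. The mask $R^{(k)}$ is a diagonal matrix with entries in $\{0,1\}$. We only require that
$$
\theta_i^{(k)}\ne0\quad\Longrightarrow\quad R^{(k)}_{ii}=1. \tag{2}
$$

Multilevel LinBreg uses $R^{(k)}=\mathrm{Id}$ in every $(m+1)$-th step. In the other steps it selects the support at the start of the current frozen phase, so (2) holds. LinBreg is the case $R^{(k)}\equiv\mathrm{Id}$. Setting also $\lambda=0$ gives stochastic gradient descent.

### 3.2 Thresholding and freezing as normal forces

Both mechanisms act only on weights that are almost zero.

**Proposition 3.1.** *Under (2),*
$$\theta^{(k+1)}=\theta^{(k)}-\tau_k(G^{(k)}+s^{(k)}),\qquad |s^{(k)}|\le|G^{(k)}|,$$
*and $s_i^{(k)}=0$ unless $|\theta_i^{(k)}|\le\tau_k|G_i^{(k)}|$.*

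*Proof.* Shrinkage is non-decreasing and $1$-Lipschitz. Hence the $i$-th weight changes by $-\sigma\tau_kG_i^{(k)}$ for some $\sigma\in[0,1]$. If $|\theta_i^{(k)}|>\tau_k|G_i^{(k)}|$, this weight is not frozen and its dual variable does not reach $[-\lambda,\lambda]$. Then $\sigma=1$. ∎

We say that a set-valued map $D$ *satisfies the chain rule* for $f$ if, for every $C^1$ curve $\chi$ and almost every $t$,
$$(f\circ\chi)'(t)=\langle g,\chi'(t)\rangle\qquad\text{for all }g\in D(\chi(t)).$$
For any $C_0>0$, the map
$$D_0(\theta)=\{s:\ |s|\le C_0,\ s_i\theta_i=0\text{ for all }i\} \tag{3}$$
satisfies the chain rule for the zero function, because $\chi_i'=0$ almost everywhere on $\{\chi_i=0\}$. Such normal fields are familiar from Lewis and Tian (2021).

Suppose that $|G^{(k)}|\le C_0$. Setting the small coordinates in Proposition 3.1 to zero gives a point $\theta'$ with $|\theta'-\theta^{(k)}|\le C_0\tau_k$ and $s^{(k)}\in D_0(\theta')$. Thus sparse training is a subgradient method for $\mathcal L+0$ in which the two summands are differentiated at nearby points.

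## 4 Convergence Analysis

We call a set or map *tame* if it, or its graph, is globally subanalytic. Semialgebraic maps are tame, as are restrictions of analytic maps to compact boxes and compositions of tame maps.

**Assumption 1.** Each $\mathcal L_j$ is locally Lipschitz and comes with a locally bounded map $D_j$ that has non-empty values and satisfies the chain rule for $\mathcal L_j$. The restrictions of $\mathcal L_j$ and $D_j$ to every closed ball are tame.

One may take the Clarke subdifferential for $D_j$. One may also take the set of possible outputs of backpropagation (Bolte and Pauwels, 2021). The assumption covers networks built from affine layers, ReLU, max pooling, analytic activations, softmax, and normalization with a positive stabilizing constant, with the square or cross-entropy loss. Write $D=\frac1n\sum_{j=1}^nD_j$.

**Assumption 2.** One of the following holds.

- (a) $G^{(k)}=g^{(k)}+\nu^{(k)}$, where $g^{(k)}\in D(\theta^{(k)})$. The noise $\nu^{(k)}$ has mean zero given the past, and $|\nu^{(k)}|$ is at most a fixed locally bounded function of $\theta^{(k)}$.
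- (b) $G^{(k)}\in D_{j_k}(\theta^{(k)})$. Each epoch of $n$ steps uses every index once, in any order, and the step size is constant within each epoch.

Independent uniform sampling of mini-batches is a case of (a).

Most of the analysis is deterministic. Fix a closed ball $\mathbb B$ centered at zero and finitely many tame Lipschitz functions $f_j$ on $\mathbb B$. Let $F_j$ be maps with non-empty values and bounded tame graphs that satisfy the chain rule for $f_j$. Put $f=\sum_jf_j$ and
$$
F^\omega(x)=\Big\{\sum_jg_j:\ g_j\in F_j(x_j),\ x_j\in\mathbb B,\ |x_j-x|\le\omega\Big\}.
$$
The letter $C$ denotes constants that depend only on these data, unless stated otherwise.

A continuous curve $x$ in $\mathbb B$ is a **$\delta$-trajectory** if there is a measurable $g(t)\in F^\delta(x(t))$ such that, for every interval $I=[s,t]$ in its domain,
$$
e_I:=x(t)-x(s)+\int_Ig\qquad\text{satisfies}\qquad|e_I|^2\le\delta|I|. \tag{4}
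$$
We write $r_I=\operatorname{diam}x(I)$. If the domain has length $T$, we put $\ell=\log_2(4+T/\delta)\ge2$.

The first lemma places the algorithm in this setting. Let $t_k=\sum_{j<k}\tau_j$.

**Lemma 4.1.** *Let Assumptions 1 and 2 and condition (2) hold. Let $\tau_k=O(k^{-\alpha})$ with $\alpha\in(\frac12,1)$, and let $t_k\to\infty$. For each $\mathbb B$ there are data as above with $f=\mathcal L$ such that, almost surely on the event that all iterates lie in $\mathbb B$, there is a curve $x$ with the following properties:*

- *$|x(t_k)-\theta^{(k)}|=O(\tau_k)$;*
- *for every $\beta<\alpha/(1-\alpha)$ and all large $t$, the restriction of $x$ to $[t,\infty)$ is a $t^{-\beta}$-trajectory.*

*Proof.* Constants in this proof may depend on the step sizes and the noise bound. Let $C_0$ bound $|G^{(k)}|$ while $\theta^{(k)}\in\mathbb B$. As data, take the pairs $(\mathcal L_j/n,D_j/n)$ and $n$ copies of $(0,D_0)$.

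In case (b), interpolate linearly between the iterates at the ends of the epochs. By Section 3.2, $-\dot x(t)\in F^{C\tau_k}(x(t))$ during the epoch containing step $k$. Thus (4) holds with $e_I=0$.

In case (a), interpolate between all iterates and put $g(t)=g^{(k)}+s^{(k)}\in F^{C\tau_k}(x(t))$ on $[t_k,t_{k+1})$. Replace $\nu^{(k)}$ by zero when $\theta^{(k)}\notin\mathbb B$, which gives bounded martingale differences. By the Azuma–Hoeffding inequality, a union bound and the Borel–Cantelli lemma, almost surely
$$
\Big|\sum_{i=k}^{l-1}\tau_i\nu^{(i)}\Big|^2\le Cj\sum_{i=k}^{l-1}\tau_i^2\le Cj2^{-\alpha j}(t_l-t_k)
$$
for all large $j$ and all $2^j\le k<l\le2^{j+1}$. A partial step of duration $\sigma\le\tau_k$ contributes at most $C\sigma\le C\sqrt{\tau_k\sigma}$ to $|e_I|$. Summing the square roots over the dyadic blocks gives $|e_I|^2\le Ck^{-\alpha}(\log k)|I|$ for all large $k$ and all $I\subset[t_k,\infty)$.

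In both cases the claim follows from $t_{k+1}\le Ck^{1-\alpha}$. ∎

The next three lemmas are proved in Appendix A. In each of them, $x$ is a $\delta$-trajectory on a compact interval of length $T$.

For an exact gradient flow, the energy identity bounds $r_I^2$ by $|I|$ times the decrease of $f$. This bound survives the perturbation, although the energy identity does not.

**Lemma 4.2.** *If $c\in\mathbb R$, $E\ge\delta$ and $|f\circ x-c|\le E$ on $I$, then $r_I^2\le\ell^CE|I|$.*

The next lemma says that errors in the loss hardly accumulate over time.

**Lemma 4.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $s\le t$,*
$$f(x(t))-f(x(s))\le C_\varepsilon\,\delta\,(1+T/\delta)^\varepsilon .$$

The last lemma takes the place of the KŁ inequality.

**Lemma 4.4.** *For every $c\in\mathbb R$ there are $E_0\in(0,1)$, $q\in(0,\frac12)$ and $C_c>0$ such that the following holds with $\kappa=\ell^{-C_c}$. Let $I=[s,t]$ and $E=f(x(s))-c\in[\delta/\kappa,E_0]$. If $|f\circ x-f(x(s))|\le\kappa E$ on $I$, then $|I|\le16E^{2q-1}$.*

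**Theorem 4.5.** *Let $\beta>1$ and $x:[0,\infty)\to\mathbb B$. Suppose that $x$ is a $t^{-\beta}$-trajectory on $[t,\infty)$ for all large $t$. Then $x(t)$ converges to a point $x_\infty$. Moreover, there is $\gamma_0>1$, depending only on the data and on $f(x_\infty)$, such that for all $1<\gamma<\min(\beta,\gamma_0)$,*
$$|f(x(t))-f(x_\infty)|=O(t^{-\gamma}),\qquad|x(t)-x_\infty|=O(t^{(1-\gamma)/2}).$$

*Proof.* We apply the lemmas on $[t,2t]$ with $\delta=t^{-\beta}$, so that $\ell=O(\log t)$. Summing Lemma 4.3 over the intervals $[2^jt,2^{j+1}t]$ gives, for every $0<\beta'<\beta$ and all large $t$,
$$f(x(t'))\le f(x(t))+t^{-\beta'}\qquad\text{for all }t'\ge t. \tag{5}$$
Since $f$ is bounded, $f(x(t))$ converges to some $c$, and $f(x(t))\ge c-t^{-\beta'}$.

Take $q$, $E_0$ and $\kappa$ from Lemma 4.4 and put $\gamma_0=1/(1-2q)$. Let $1<\gamma<\min(\beta,\gamma_0)$, $\gamma<\beta'<\beta$ and $E=t^{-\gamma}$. For large $t$ we have $\kappa E>t^{-\beta'}\ge\delta$, and $f\circ x-c\le E_0$ on $[t,2t]$.

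Suppose that $f\circ x-c\ge E$ throughout $[t,2t]$. By Lemma 4.4, this quantity changes by a fraction $\kappa$ of its current value within time $16E^{2q-1}$, unless the interval ends first. By (5), the change is a decrease. There can be at most $\kappa^{-1}\log(1/E)$ such decreases, so
$$t\le16\,t^{\gamma/\gamma_0}\big(1+\kappa^{-1}\gamma\log t\big).$$
This is false for large $t$. Hence $f\circ x-c<E$ at some time in $[t,2t]$, and (5) yields $|f(x(t))-c|=O(t^{-\gamma})$.

Lemma 4.2 now gives $r_{[t,2t]}^2=O(t^{1-\gamma}\log^Ct)$. These diameters are summable over dyadic $t$, so $x(t)$ converges. The logarithm is absorbed because the range of $\gamma$ is open. ∎

We arrive at the main result.

**Theorem 4.6.** *Let Assumptions 1 and 2 hold, let the masks satisfy (2), and let $\tau_k=O(k^{-\alpha})$ for some $\alpha\in(\frac12,1)$. Almost surely on the event $\{\sup_k|\theta^{(k)}|<\infty\}$, the iterates of (1) converge to a point $\theta^\infty$.*

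*If $t_k\to\infty$, then on this event there is also a random $\gamma_0>1$ such that, for all $1<\gamma<\min\big(\gamma_0,\frac\alpha{1-\alpha}\big)$,*
$$|\mathcal L(\theta^{(k)})-\mathcal L(\theta^\infty)|=O(t_k^{-\gamma}),\qquad|\theta^{(k)}-\theta^\infty|=O(t_k^{(1-\gamma)/2}).$$

*Proof.* If $t_k$ stays bounded, a bounded run has finite length by Proposition 3.1. Otherwise apply Lemma 4.1 and Theorem 4.5 to each ball of integer radius, and note that $\tau_k=O(t_k^{-\alpha/(1-\alpha)})$. ∎

Only an upper bound on the step sizes is required. In particular, $\tau_k=1/(k+1)$ and non-monotone schedules are included.

**Corollary 4.7.** *In Theorem 4.6, suppose that Assumption 2(a) holds, that $t_k\to\infty$, that the $D_j$ have closed graphs, and that $R^{(k)}$ is chosen before $G^{(k)}$ is drawn. Then, almost surely for bounded runs:*

1. *Some element of $\operatorname{conv}D(\theta^\infty)$ vanishes on the support of $\theta^\infty$.*
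2. *If $R^{(k)}\equiv\mathrm{Id}$, then $0\in\operatorname{conv}D(\theta^\infty)$.*
3. *If $\sum_{k:R^{(k)}=\mathrm{Id}}\tau_k=\infty$ and $D(\theta^\infty)=\{\nabla\mathcal L(\theta^\infty)\}$, then $\nabla\mathcal L(\theta^\infty)=0$.*

*Proof.* The dual variables are bounded, since $\|v^{(k)}-\theta^{(k)}\|_\infty\le\lambda$. The martingale $\sum\tau_kR^{(k)}\nu^{(k)}$ converges on bounded runs, because $\sum\tau_k^2<\infty$. Hence $\sum\tau_kR^{(k)}g^{(k)}$ has bounded partial sums.

Moreover, $\operatorname{dist}(g^{(k)},D(\theta^\infty))\to0$. Every accumulation point of $t_k^{-1}\sum_{j<k}\tau_jg^{(j)}$ therefore lies in $\operatorname{conv}D(\theta^\infty)$. It vanishes in each coordinate that is frozen only finitely often. This proves the first two claims.

In the third case, $\partial_i\mathcal L(\theta^\infty)\ne0$ would make the $i$-th coordinate of $\sum\tau_kR^{(k)}g^{(k)}$ diverge. ∎

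## 5 Examples

**The exponent $1/2$ is sharp.** Let $d=1$, $n=2$ and
$$\mathcal L_{1,2}(\theta)=2\max(|\theta-10|-1,0)\pm\theta,$$
where the first term is assigned derivative zero at its kinks. Sample the two losses independently and uniformly, with $\theta^{(0)}=10$ and $\tau_k=(k+1)^{-1/2}$.

By induction, the iterates stay in $[8,12]$, where thresholding and freezing have no effect. Almost surely, the random walk $W_k=\sum_{j<k}\tau_j\nu^{(j)}$ is unbounded above and below. As long as the iterates are at least $9$, we have $\theta^{(l)}-\theta^{(k)}\le W_k-W_l$. Hence they fall below $9$ infinitely often. By symmetry they also exceed $11$ infinitely often.

**Freezing can hide a descent direction.** Let $\mathcal L(\theta)=|\theta_1-1-\theta_2|-\theta_2$ and $\tau_k=1/(k+4)$. Use exact gradients, with dense steps for even $k$ and frozen steps for odd $k$. Then
$$\theta_1^{(k)}=1-\sum_{j\ge k}(-1)^j\tau_j,\qquad\theta_2^{(k)}=v_2^{(k)}=0$$
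is a run of (1). Indeed, dense steps see the gradient $(-1,0)$. Frozen steps see $(1,-2)$ and discard its second entry.

The limit $(1,0)$ is not Clarke critical, since the segment between these two gradients misses zero. Thus the second claim of Corollary 4.7 does not extend to periodic freezing.

## 6 Conclusion and Outlook

On tame losses, with locally bounded unbiased noise or epoch-wise sampling, bounded runs of $\ell_1$ Bregman training converge for every step size exponent above $1/2$, whichever zero weights are frozen. The same holds for stochastic gradient descent.

Several questions remain. Boundedness is assumed, and it can fail for the cross-entropy loss on separable data. The constants and the exponent $\gamma_0$ are not explicit. We have not treated all square-summable step sizes. Finally, group regularizers change the metric on the active weights, so Proposition 3.1 does not cover them.

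## A Deferred proofs

### A.1 Tools

We use the following standard facts (van den Dries and Miller, 1996).

- Sets defined from tame sets by first-order formulas are tame, and tame choice functions exist.
- The monotonicity theorem and $C^2$ cell decomposition hold uniformly in parameters.
- The frontier $\overline M\setminus M$ of a non-empty tame set has smaller dimension than $M$.
- Tame functions of one variable have Puiseux expansions.

A *tame family* depends tamely on a parameter $\pi$. The cardinalities in a tame family of finite sets are bounded. Constants in statements about a family may depend on the family, but not on $\pi$. We also use two theorems.

**Theorem A.1** (Parusiński, 1994; Lion and Rolin, 1997). *For a tame family $h_\pi:\mathbb R\to\mathbb R$ there is a tame family of finite sets $Z_\pi$ such that, on each component of $\mathbb R\setminus Z_\pi$,*
$$h_\pi(t)=b\,|t-t_0|^\sigma U(t),\qquad\tfrac12\le U\le2 .$$
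*Here $t_0$ lies outside the component, $\sigma$ belongs to a fixed finite set, and $b,t_0,U$ depend tamely on $\pi$.*

**Theorem A.2** (Fefferman and Shvartsman, 2018). *There are $N$ and $C$, depending only on $d$, with the following property. Assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every subset of at most $N$ points admits a $\mu$-Lipschitz selection, then the whole space admits a $C\mu$-Lipschitz selection.*

The pseudometric case follows from the metric one by adding a small multiple of the discrete metric and using Tychonoff's theorem.

**Lemma A.3.** *For a tame family $h_\pi:\mathbb R\to\mathbb R$ there is a tame family of non-empty finite sets $Z_\pi$ outside which $h_\pi$ is $C^1$ and*
$$|h_\pi'(t)|\le C|h_\pi(t)|/\operatorname{dist}(t,Z_\pi).$$

*Proof.* Enlarge the sets in Theorem A.1 so that, on each component, $U$ is $C^1$ and $U'$ is monotone and of constant sign. Integrating $U'$ from $t$ in the direction in which $|U'|$ increases gives $|U'(t)|\le2/\operatorname{dist}(t,Z_\pi)$. Also $|t-t_0|\ge\operatorname{dist}(t,Z_\pi)$. Now apply the product rule. ∎

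### A.2 Lipschitz vector fields adapted to the loss

Let $p=(y,c)$ and $w=(\xi,a)$ belong to $\mathbb R^d\times\mathbb R$. We measure how well $\xi$ extends from $y$ to a Lipschitz field along which $f$ has derivative about $a$ near the level $c$.

A *triple* is a tuple $(x,g,\omega)$ with $x\in\mathbb B$, $\omega\ge0$ and $g\in F^\omega(x)$. Define $\|w\|_p\in[0,\infty]$ as the infimum of all $\mu>0$ with the following property. For any $N$ triples $(x^i,g^i,\omega^i)$ there are vectors $X^1,\dots,X^N$ such that, with $x^0=y$ and $X^0=\xi$,
$$
\begin{aligned}
|X^i-X^l|&\le\mu|x^i-x^l| &&(0\le i,l\le N),\\
|\langle X^i,g^i\rangle-a|&\le\mu\big(|f(x^i)-c|+\omega^i\big) &&(1\le i\le N).
\end{aligned} \tag{6}
$$
The function $\|w\|_p$ is absolutely homogeneous and subadditive in $w$. It is tame, because $N$ is finite.

The key observation is that the velocity of any tame curve has small norm at most times. If a configuration violating (6) moves along with the curve, then its own velocity satisfies (6).

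**Lemma A.4.** *For a tame family $\chi_\pi:\mathbb R\to\mathbb R^{d+1}$ there is a tame family of non-empty finite sets $Z_\pi$ outside which $\chi_\pi$ is $C^1$ and*
$$\|\chi_\pi'(t)\|_{\chi_\pi(t)}\le C/\operatorname{dist}(t,Z_\pi).$$

*Proof.* Write $\chi_\pi(t)=(y(t),c(t))$, and let $\phi(t)$ be the left-hand side. For each $(\pi,\mu,t)$ with $\phi(t)>\mu$, choose tamely $N$ triples for which (6) has no solution. Choose also points $x_j^i$ and vectors $g_j^i\in F_j(x_j^i)$ with $g^i=\sum_jg_j^i$ and $|x_j^i-x^i|\le\omega^i$.

Apply Lemma A.3, with parameter $(\pi,\mu)$, to the coordinates of
$$x^i-x^l,\qquad x^i-x_j^i,\qquad h^i:=\sum_jf_j(x_j^i)-c,$$
extended by zero where they are undefined.

Suppose that $\chi_\pi$ is $C^1$ and $\phi>\mu$ on an interval of length $L$. The number of exceptional points is bounded. Hence, on some open subinterval, each of the functions above is $C^1$ with derivative at most $C/L$ times its absolute value. Pick a time in this subinterval at which the chain rule holds for all curves $x_j^i$, and put $X^i=\dot x^i$ and $a=\dot c$. Then $|X^i-X^l|\le(C/L)|x^i-x^l|$, and
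$$
|\langle X^i,g^i\rangle-a|=\Big|\sum_j\langle\dot x^i-\dot x_j^i,g_j^i\rangle+\dot h^i\Big|
\le\frac CL\big(\omega^i+|h^i|\big)\le\frac CL\big(\omega^i+|f(x^i)-c|\big).
$$
So (6) is solvable with constant $C/L$. By the choice of the triples, $L\le C/\mu$.

Finally, choose $Z_\pi$ so that on each complementary interval $\chi_\pi$ is $C^1$ and $\phi$ is monotone, possibly identically infinite. If $\phi(t)>\mu$, then $\phi>\mu$ on an interval of length $\operatorname{dist}(t,Z_\pi)$. Hence $\mu\le C/\operatorname{dist}(t,Z_\pi)$. ∎

Next we pass from curves to manifolds. For an affine map $\Phi:\mathbb R^{d'}\to\mathbb R^{d+1}$ with linear part $\Phi'$, write $\|w\|_p^\Phi=\|\Phi'w\|_{\Phi(p)}$.

**Lemma A.5.** *For a tame family of affine maps there are $K$ and $C$ such that, for each member $\Phi$, the space $\mathbb R^{d'}$ is covered by possibly empty $C^2$ submanifolds $M_1,\dots,M_K$ with the following properties.*

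*Put $A_i=\bigcup_{l<i}M_l$. Then $\overline{M_i}\setminus M_i\subset A_i$. Let $p\in M_i$ and $0<\rho\le\operatorname{dist}(p,A_i)$, and let $P_p$ be the orthogonal projection onto $T_pM_i$. Then*
$$\|w\|_p^\Phi\le C|w|/\rho\qquad\text{for }w\in T_pM_i, \tag{7}$$
*and for $p'\in M_i$ with $|p'-p|\le\rho/C$,*
$$|(\mathrm{Id}-P_p)(p'-p)|\le C|p'-p|^2/\rho,\qquad\|P_{p'}-P_p\|\le C|p'-p|/\rho. \tag{8}$$

*Proof.* We cover any tame family of sets of dimension at most $j$, by induction on $j$. For $j=0$, use single points.

Let $j\ge1$. Partition the $j$-dimensional $C^2$ part of the set according to which Plücker coordinate of the tangent space is largest in absolute value. Then apply cell decomposition with the corresponding $j$ coordinates first. Up to a set of smaller dimension, this gives boundedly many graphs $\Psi(u)=(u,\psi(u))$ over open sets $\Omega\subset\mathbb R^j$, with $\psi\in C^2$ and $|D\psi|\le C$.

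Along all lines parallel to a coordinate axis of $\mathbb R^j$, apply Lemma A.4 to $\Phi\circ\Psi$ and Lemma A.3 to the entries of $D\psi$. For each axis, the exceptional points form a tame set that meets every such line in finitely many points. This set has dimension less than $j$, and we remove its closure from $\Omega$. Afterwards
$$|D^2\psi(u)|+\max_l\|\partial_l\Psi(u)\|^\Phi_{\Psi(u)}\le C/\operatorname{dist}(u,\partial\Omega).$$

The uncovered points and the frontiers of the graphs form a tame family of smaller dimension. Cover it by induction, and list those manifolds first.

A shortest segment from $u$ to $\partial\Omega$ lifts to a curve of comparable length from $\Psi(u)$ to the frontier of the graph. Hence $\operatorname{dist}(u,\partial\Omega)\ge\rho/C$ when $p=\Psi(u)$. Now (7) follows from subadditivity, and (8) from Taylor's formula. ∎

From now on, $x$ is a $\delta$-trajectory on a compact interval of length $T$. By (4),
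$$r_J\le C|J|+\sqrt{\delta|J|},\qquad\text{so}\qquad r_J^2\le C\delta|J|\quad\text{if }|J|\le\delta. \tag{9}$$
Repeated bisection of a subinterval reaches length at most $\delta$ within $2\ell$ generations.

**Lemma A.6.** *Let $I=[s,t]$, $E\ge\delta$ and $H\ge1$. Suppose that $|f\circ x-c|\le E$ on $I$ and that $r_J^2\le HE|J|$ for all intervals $J\subset I$. Then, for $p=(y,c)$ and $w=(\xi,a)$,*
$$
\Big|\Big\langle\xi,\int_Ig\Big\rangle-a|I|\Big|\le C\|w\|_p\Big(\ell HE|I|+|x(s)-y|\sqrt{HE|I|}\Big).
$$

*Proof.* Let $\mu>\|w\|_p$. Equip the set of triples with the distance between their first components. To a triple $(x,g,\omega)$, assign the compact convex set of all $X$ with
$$|X-\xi|\le\mu|x-y|,\qquad|\langle X,g\rangle-a|\le\mu\big(|f(x)-c|+\omega\big). \tag{10}$$
By (6) and Theorem A.2 there is a $C\mu$-Lipschitz selection. It depends only on the first component, so it defines a $C\mu$-Lipschitz field $X$ on $\mathbb B$ that satisfies (10) for every triple.

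For $J=[s',t']\subset I$, put $V_J=\langle X(x(s')),\int_Jg\rangle$. By (4), $|\int_Jg|\le2\sqrt{HE|J|}$. If $J'$ and $J''$ are the left and right halves of $J$, then
$$|V_J-V_{J'}-V_{J''}|\le C\mu\,r_J\Big|\int_{J''}g\Big|\le C\mu HE|J|.$$
If $|J|\le\delta$, then (9) gives $|V_J-\int_J\langle X(x),g\rangle|\le C\mu\delta|J|$. Bisection therefore yields
$$\Big|V_I-\int_I\langle X(x),g\rangle\Big|\le C\mu\ell HE|I|.$$
By (10), the last integral differs from $a|I|$ by at most $2\mu E|I|$. Also, $V_I$ differs from $\langle\xi,\int_Ig\rangle$ by at most $2\mu|x(s)-y|\sqrt{HE|I|}$. Let $\mu$ decrease to $\|w\|_p$. ∎

### A.3 Proof of Lemma 4.2

Apply Lemma A.5 to the family $\Phi_c(y)=(y,c)$. Say that an interval $J\subset I$ has *class $i$* if
$$|J|\le\delta\qquad\text{or}\qquad\operatorname{dist}(x(J),A_i)\ge r_J .$$
This property passes to subintervals, and class $i+1$ implies class $i$. Let $H_i\ge1$ be the least number such that $r_J^2\le H_iE|J|$ for all $J$ of class $i$. It is finite by (9).

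Every interval has class $1$, since $A_1$ is empty. Since $A_{K+1}=\mathbb R^d$, (9) gives $H_{K+1}\le C$. It therefore suffices to prove
$$H_i\le C\ell^2H_{i+1}. \tag{11}$$

*Step 1: localization.* We may assume $H_i>1$. Choose $J_0$ of class $i$ such that $r=r_{J_0}>0$ satisfies $E|J_0|\le2r^2/H_i$. Let $\epsilon>0$ be a small constant, depending only on the constant in Lemma A.5. If $J_0$ contains an interval $J$ of class $i+1$ with $r_J\ge\epsilon r$, then $H_i\le2\epsilon^{-2}H_{i+1}$ and we are done.

Assume that it does not. Then $|J_0|>\delta$, so $\operatorname{dist}(x(J_0),A_i)\ge r$. Consequently,
$$J\subset J_0\text{ not of class }i+1\quad\Longrightarrow\quad\operatorname{dist}(x(t),M_i)\le2r_J\ \text{ for }t\in J. \tag{12}$$
Every time in $J_0$ lies in a subinterval with $r_J=\epsilon r$. Hence $x(J_0)$ lies within $2\epsilon r$ of $M_i$.

Choose $J_1=[s_1,t_1]\subset J_0$ with $|x(t_1)-x(s_1)|=5\epsilon r$ and $r_{J_1}\le10\epsilon r$. For $t\in J_1$, let $p_t$ be a point of $\overline{M_i}$ nearest to $x(t)$. It has distance at least $r/2$ from $A_i$, so it lies in $M_i$. Write $P_t=P_{p_t}$. Then $P_t(x(t)-p_t)=0$ and $|p_{t_1}-p_{s_1}|\ge\epsilon r$.

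*Step 2: the projected path.* For $J=[s,t]\subset J_1$ we have
$$p_t-p_s-P_s(x(t)-x(s))=(\mathrm{Id}-P_s)(p_t-p_s)+(P_t-P_s)(x(t)-p_t).$$
By (8), the right-hand side has norm at most
$$C\big(|p_t-p_s|+|x(t)-p_t|\big)|p_t-p_s|/r\le16C\epsilon|p_t-p_s|.$$
For small $\epsilon$ this gives $|p_t-p_s|\le2r_J$. Therefore
$$
\|P_t-P_s\|\le\frac{Cr_J}r,\qquad|p_t-p_s-P_s(x(t)-x(s))|\le\frac{Cr_J}r\big(r_J+|x(t)-p_t|\big). \tag{13}
$$

*Step 3: bisection.* Put $\Xi_J=p_t-p_s-P_se_J$. Bisect $J_1$ repeatedly, and stop at intervals of class $i+1$. The interval $J_1$ itself does not have this class. If $J$ is split into $J'$ and $J''$, then (4) and (13) give
$$|\Xi_J-\Xi_{J'}-\Xi_{J''}|\le\frac{Cr_J}r|e_{J''}|\le\frac Cr\sqrt{H_i}\,E|J|. \tag{14}$$

Now let $J=[s,t]$ be an interval at which we stop. Then $r_J\le\sqrt{H_{i+1}E|J|}$. By (12), applied to its parent, $x(J)$ lies within $C\sqrt{H_iE|J|}$ of $M_i$. Write
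$$\Xi_J=\big[p_t-p_s-P_s(x(t)-x(s))\big]-P_s\int_Jg .$$
Bound the bracket by (13). For the last term, use Lemma A.6 with $H=H_{i+1}$, $y=p_s$, $a=0$ and unit vectors $\xi\in T_{p_s}M_i$. These have $\|(\xi,0)\|_{(p_s,c)}\le C/r$ by (7). Since $H_{i+1}\le H_i$, we obtain
$$|\Xi_J|\le\frac{C\ell}r\sqrt{H_iH_{i+1}}\,E|J|. \tag{15}$$

Sum (14) over at most $2\ell$ generations, and (15) over the stopped intervals. This gives
$$\epsilon r\le|e_{J_1}|+|\Xi_{J_1}|\le\sqrt{E|J_0|}+\frac{C\ell}r\sqrt{H_iH_{i+1}}\,E|J_0|.$$
With $E|J_0|\le2r^2/H_i$, this becomes $\epsilon\le C\ell\sqrt{H_{i+1}/H_i}$, which is (11). ∎

### A.4 Proof of Lemma 4.3

If a chord of the curve $(x,f\circ x)$ is almost tangent to one of the manifolds of Lemma A.5, then Lemma A.6 prevents it from pointing upward. We show that any large increase of $f$ contains such a chord.

Fix $b\in(0,\frac12)$. Let $\Lambda=\ell^{C}$, with an exponent so large that $\Lambda$ dominates the constants below and $\Lambda>10$. It suffices to show that
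$$Q:=\sup_{s<t}\frac{f(x(t))-f(x(s))}{\delta\,((t-s)/\delta)^b}\le\Lambda^{C_b}.$$

*Step 1: rescaling.* By (9), the quotient is at most $C$ for $t-s\le\delta$, and it tends to zero uniformly as $t-s\to0$. We may thus assume that $Q>1$ is attained on an interval $I$ with $|I|\ge\delta$. Let $f\circ x$ go from $c$ to $c+E$ on $I$, and put $\eta=\delta/E\le1/Q$. By maximality, $c\le f\circ x\le c+E$ on $I$.

Reparametrize $I$ affinely by $[0,1]$ and set
$$y=x/\sqrt{E|I|},\qquad u=(f\circ x-c)/E,\qquad z=(y,u).$$
Maximality also gives
$$u(t)-u(s)\le(t-s)^b\qquad\text{for }s<t. \tag{16}$$

Apply Lemma A.5 to $\Phi(y,u)=(\sqrt{E|I|}\,y,\,c+Eu)$, which belongs to a fixed tame family. Let $p=(y_0,u_0)$, $w=(\xi,a)$ and $\eta\le h\le1$, and suppose that $|u-u_0|\le h$ on $J=[s,t]$. After division by $E|I|$, Lemma 4.2, Lemma A.6 and (4) give
$$(\operatorname{diam}y(J))^2\le\Lambda h|J|, \tag{17}$$
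$$\langle\xi,y(t)-y(s)\rangle+a|J|\le\Lambda\|w\|_p^\Phi\big(h|J|+|y(s)-y_0|\big)+|\xi|\sqrt\eta. \tag{18}$$

*Step 2: an induction over the manifolds.* A *climb of height $h$* is an interval $[s,t]$ with $u(t)=u(s)+h$ on which $u(s)\le u\le u(t)$. Given $\rho\in(0,1]$, define
$$\Gamma=\Lambda/\rho,\quad h=\Gamma^{-4},\quad n_0=\lceil(2/h)^{1/b}\rceil,\quad\zeta=(h/n_0)^4,\quad\rho'=\zeta^3.$$

**Claim.** *Let $\eta\le\rho'$. If there is a climb of height $\rho$ on which $\operatorname{dist}(z,A_i)\ge\rho$, then there is a climb of height $\rho'$ on which $\operatorname{dist}(z,A_{i+1})\ge\rho'$.*

The claim implies the lemma. Put $\rho_1=1$ and $\rho_{i+1}=\rho_i'$, so that $\rho_{K+1}\ge\Lambda^{-C_b}$. The interval $[0,1]$ is a climb as required for $i=1$. No such climb exists for $i=K+1$, because $A_{K+1}$ is the whole space. Hence $\eta>\rho_{K+1}$, and $Q\le1/\eta\le\Lambda^{C_b}$.

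*Step 3: a climb that leaves $M_i$.* The given climb contains $\lfloor\rho/h\rfloor$ climbs of height $h$ with disjoint interiors. Choose one of length at most $2h/\rho$. For $1\le j\le n_0$, let $\sigma_j$ be the first time in it at which $u$ has risen by $jh/n_0$.

Suppose that $\operatorname{dist}(z(\sigma_j),M_i)\ge\zeta$ for some $j$. There is a climb of height $\rho'$ that ends at $\sigma_j$ and lies in the chosen one. By (17), its image under $z$ has diameter at most $\sqrt{\Lambda\zeta^3}+\zeta^3\le\zeta/2$. This climb proves the claim.

It remains to rule out that every $z(\sigma_j)$ has distance less than $\zeta$ from $M_i$.

*Step 4: choice of a chord.* For $j<j'$, write $S=\sigma_{j'}-\sigma_j$ and $U=(j'-j)h/n_0$. We show that some pair satisfies
$$\Gamma^3U^3\le S\le\Gamma U. \tag{19}$$
By (16), $\sigma_{n_0}-\sigma_1\ge(h/2)^{1/b}\ge1/n_0$. So some adjacent pair has $S\ge n_0^{-2}\ge\Gamma^3U^3$. The pair $(1,n_0)$ has $S\le2h/\rho\le\Gamma U$.

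Enlarge the adjacent pair, one index at a time, until $S\le\Gamma U$ holds for the first time. If it was enlarged at all, then $S>\Gamma U/2\ge\Gamma^3U^3$, because $U\le\Gamma^{-4}$. In either case (19) holds.

*Step 5: the contradiction.* For this pair put $Y=|y(\sigma_{j'})-y(\sigma_j)|$ and $W=Y+U$. By (17) and (19), $Y\le\Gamma h$. Thus
$$W\le2\Gamma^{-3},\qquad\sqrt\eta\le\zeta\le U^4.$$
Choose $p,p'\in M_i$ within $\zeta$ of $z(\sigma_j)$ and $z(\sigma_{j'})$, respectively. Then $\operatorname{dist}(p,A_i)\ge\rho/2$ and $|p'-p|\le2W$. By (7) and (8), the vector $w=P_p(p'-p)$ satisfies
$$|w|\le2W,\qquad\|w\|_p^\Phi\le\Gamma W,\qquad|w-(z(\sigma_{j'})-z(\sigma_j))|\le\Gamma W^2 .$$

Insert $w$ into (18) on $[\sigma_j,\sigma_{j'}]$, with $2h$ in place of $h$. This gives
$$
\begin{aligned}
Y^2+US&\le\Gamma W^2(Y+S)+2\Gamma^2hWS+(\Gamma^2+2)W\zeta\\
&\le\Gamma W^2Y+4\Gamma^{-2}WS+U^4 .
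\end{aligned}
$$
By Young's inequality, $Y\le\Gamma^{-3}$ and $S\le\Gamma U$,
$$\Gamma W^2Y\le2\Gamma Y^3+2\Gamma U^2Y\le\tfrac12Y^2+4\Gamma^2U^4,$$
$$4\Gamma^{-2}WS\le\tfrac12Y^2+(8\Gamma^{-3}+4\Gamma^{-2})US\le\tfrac12Y^2+\tfrac12US.$$
Hence $US\le10\Gamma^2U^4$. The lower bound in (19) then forces $\Gamma\le10$, a contradiction. ∎

### A.5 Proof of Lemma 4.4

Constants may now depend on $c$. We first find $E_0$, $q$ and $C_1$ such that every $y\in\mathbb B$ with $E=f(y)-c\in(0,E_0]$ admits a vector $\xi$ with
$$|\xi|\le E^q,\qquad\|(\xi,E)\|_{(y,f(y))}\le C_1. \tag{20}$$

Call $y$ *$(\mu,\epsilon)$-bad* if no $\xi$ with $|\xi|\le\epsilon$ satisfies $\|(\xi,f(y)-c)\|_{(y,f(y))}\le\mu$. Choose tamely a $(\mu,\epsilon)$-bad point $y_{\mu,\epsilon}(E)$ on the level $c+E$ whenever one exists. Apply Lemma A.4 to the family of curves
$$\chi(E)=(y_{\mu,\epsilon}(E),\,c+E),$$
extended by zero. It provides a constant $C_1$, independent of $(\mu,\epsilon)$, such that each curve satisfies $\|E\chi'(E)\|_{\chi(E)}\le C_1$ for all sufficiently small $E>0$.

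Fix $\mu=C_1$ and $\epsilon>0$. Suppose that bad points exist for arbitrarily small $E>0$. By tameness, they then exist for all small $E>0$. The curve $y_{\mu,\epsilon}$ is bounded, so its Puiseux expansion gives $Ey_{\mu,\epsilon}'(E)\to0$. The vector $\xi=Ey_{\mu,\epsilon}'(E)$ then contradicts badness.

It follows that the supremum of those $\epsilon\in(0,1]$ for which the level $c+E$ contains a $(C_1,\epsilon)$-bad point tends to zero as $E\downarrow0$. Here an empty supremum is zero. This supremum is a tame function of $E$, so it is smaller than $E^q$ for some $q\in(0,\frac12)$ and all small $E$. This proves (20).

Now let $I$ be as in the lemma. Lemma 4.2 gives $r_J^2\le H\kappa E|J|$ for all $J\subset I$, with $H=\ell^C$ independent of $\kappa$. Apply Lemma A.6 with $\kappa E$ in place of $E$, with $p=(x(s),f(x(s)))$, and with $w=(\xi,E)$ from (20). We obtain
$$E|I|\le2E^q\sqrt{H\kappa E|I|}+C\ell H\kappa E|I|.$$
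Choose $C_c$ so large that $H\kappa\le1$ and $C\ell H\kappa\le\frac12$. Then $\sqrt{E|I|}\le4E^q$, that is, $|I|\le16E^{2q-1}$. ∎
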